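\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\CM}{C_{\mathrm{M}}}
\newcommand{\ILM}{\underline{I}_{\mathrm{LM}}}
\newcommand{\IGMI}{\underline{I}_{\mathrm{GMI}}}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\DD}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\allowdisplaybreaks

\title{Capacity Expansion and Converse Bounds for\\ Mismatched Decoding over a Relative Entropy Ball}
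\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless channel is known only to lie within relative entropy $r$ of a strictly positive estimate, which also serves as the decoding metric. Patel, Molina and Guill\'en i F\`abregas expanded the worst-case random coding rates of this model up to an error $o(\sqrt r)$. We study its capacity, the best rate over all codes of a given composition, and determine it up to an error $O(r^2)$. The worst-case LM rate falls short of the compound capacity under optimal decoding by $\kappa r^2+O(r^{5/2})$, with $\kappa$ explicit. Two converse bounds then give conditions under which no code closes this gap. If the estimate has linearly independent rows and $\kappa>0$, every code loses at least a constant times $r^{9/2}$ for small $r$. Under a richness condition on the estimate, the loss of the best code is of order exactly $r^2$. This condition holds for every binary-input estimate with at least four distinct likelihood ratios and, for any input alphabet, whenever the posterior distributions are sufficiently dense in an open subset of the simplex.
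\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A receiver that does not know the channel law usually estimates it and substitutes the estimate into the maximum-likelihood rule. Rate is then lost for two reasons. First, the code must work over every channel compatible with the estimate; this is the compound channel problem \cite{BBT}. Second, the decoder need not be the best one for that family of channels; this is the mismatched decoding problem \cite{CN,Foundations}.

Patel, Molina and Guill\'en i F\`abregas \cite{PMG} combined the two effects in a model where the channel ranges over a relative entropy ball of radius $r$ around the metric. Their main theorem expands the worst-case rates of two random coding ensembles and exhibits a penalty of order $\sqrt r$. It does not say how much of this penalty is due to the decoder, or what other codes can achieve. In a numerical example they found these rates to be very close to the mutual information of the worst channel, and suggested that the two agree to within numerical accuracy \cite[Sec. III-C]{PMG}.

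This paper separates the two losses. We show that the terms of orders $r^{1/2}$, $r$ and $r^{3/2}$ are caused by the uncertainty alone, and that the decoder costs at most $O(r^2)$. We then prove that, for a large class of estimates, a cost of order $r^2$ is incurred by every code of the given composition. This requires a converse for mismatched decoding that remains effective as the mismatch vanishes.

\subsection{Notation}
The alphabets $\Xc$ and $\Yc$ are finite and logarithms are natural. Sequences of length $n$ are set in boldface, with $Y^\ell=(Y_1,\dots,Y_\ell)$ and $Y_\ell^n=(Y_\ell,\dots,Y_n)$. A channel $W$ is a stochastic matrix with rows indexed by $\Xc$. For an input distribution $p$, we write $p\times W$ for the joint distribution, $pW$ for the output distribution and $I(p,W)$ for the mutual information. The Euclidean inner product and norm, of vectors or matrices, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

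A function on $\Xc\times\Yc$ is \emph{separable} if it has the form $a(x)+b(y)$, and $f\equiv g$ means that $f-g$ is separable. A matrix is \emph{centered} if all its row and column sums vanish or, equivalently, if it is orthogonal to all separable functions. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on the code or its length and, unless stated otherwise, they depend only on the pair $(Q,\Wh)$ introduced next.

\subsection{Problem Setup}
Throughout, $Q$ is an input distribution of full support, $\Wh$ is a channel estimate with positive entries, and $I_0\triangleq I(Q,\Wh)>0$. Expectations of single-letter functions are taken under $Q\times\Wh$ unless a subscript says otherwise. As in \cite{PMG}, the true channel belongs to
\begin{equation}\label{eq:ball}
\Bc\triangleq\big\{W\colon D(\Wh\|W|Q)\le r\big\},\qquad D(\Wh\|W|Q)\triangleq\EX\bigg[\log\frac{\Wh(Y|X)}{W(Y|X)}\bigg].
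\end{equation}
Let $d(x,y)\triangleq\log\Wh(y|x)$. Since $I_0>0$, the function $d$ is not separable. A uniformly chosen codeword of a codebook $\Cc_n$ of length $n$ is sent over $W^n$. The decoder returns a codeword maximizing $d^n(\xv,\yv)\triangleq\sum_\ell d(x_\ell,y_\ell)$, with ties resolved in any way, and errs with probability $p_e(\Cc_n,W)$.

\begin{definition}
A sequence of codebooks has rate $R$ if $\frac1n\log|\Cc_n|\to R$. It has composition $Q$ if the type of a codeword, averaged over the codebook, tends to $Q$. It is reliable over $W$ if $p_e(\Cc_n,W)\to0$. The mismatched compound capacity $\CM(r)$ is the supremum of the rates of all sequences of composition $Q$ that are reliable over every $W\in\Bc$.
\end{definition}

The composition is fixed because the ball itself is defined through $Q$. Nothing else is assumed about the codes. If the decoder may be designed freely, the corresponding capacity is \cite{BBT,CN}
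\begin{equation}\label{eq:C}
C(r)\triangleq\min_{W\in\Bc}I(Q,W).
\end{equation}
Thus $I_0-C(r)$ is the cost of the uncertainty, and $C(r)-\CM(r)$ is the cost of the decoder.

\subsection{Overview of Achievable Rates}
With
\begin{equation}\label{eq:isa}
i_{s,a}(x,y)\triangleq\log\frac{\Wh(y|x)^se^{a(x)}}{\sum_{\bar x}Q(\bar x)\Wh(y|\bar x)^se^{a(\bar x)}},
\end{equation}
the worst-case LM rate \cite{Hui,CK} and generalized mutual information (GMI) \cite{KS} are
\begin{equation}
\ILM(r)\triangleq\min_{W\in\Bc}\ \sup_{s\ge0,\,a}\EX_{Q\times W}[i_{s,a}],\qquad
\IGMI(r)\triangleq\min_{W\in\Bc}\ \sup_{s\ge0}\EX_{Q\times W}[i_{s,0}].
\end{equation}
They satisfy
\begin{equation}\label{eq:sandwich}
\IGMI(r)\le\ILM(r)\le\CM(r)\le C(r).
\end{equation}
The last inequality is Fano's. For the middle one, recall that the average error probability of the constant-composition ensemble over $W$ decays exponentially at any rate below the LM rate of $W$ \cite{CK,Foundations}. One codebook serves all channels, for the following standard reason. The probability $p_e(\Cc_n,W)$ is a non-negative combination of the numbers of erroneous message--output pairs of each joint type. By Markov's inequality, some codebook has all these polynomially many numbers within a polynomial factor of their means.

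The main result of \cite{PMG}, its Theorem 1, reads
\begin{equation}\label{eq:PMG}
\ILM(r)=\sup_{s\ge0,\,a}\Big\{\EX[i_{s,a}]-\sqrt{2r\,\EX\big[\Var[i_{s,a}|X]\big]}+o(\sqrt r)\Big\},
\end{equation}
with the same formula at $a=0$ for the GMI. Higher-order expansions of worst-case values over divergence balls are known in robust optimization \cite{Lam,HeLam}. Abbe and Zheng \cite{AZ} described the loss of the LM rate on very noisy channels by an orthogonal projection. Our Theorem \ref{th:expansion} is in the spirit of both lines of work.

\subsection{Overview of Converse Bounds}
Balakirsky \cite{Balakirsky} reported that the LM rate is the mismatch capacity for binary inputs. His argument passes from the true channel to a second channel with the same output distribution and a larger expected metric. The claim was refuted in \cite{Counter}, and Scarlett \cite{Diagnosis} recently showed that this passage is invalid in general. The single-letter upper bounds of Asadi Kangarshahi and Guill\'en i F\`abregas \cite{AG} and of Somekh-Baruch \cite{Multicast,Genie} use auxiliary channels whose errors force errors of the mismatched decoder. Multi-letter formulas are given in \cite{General} and, for stochastic decoding, in \cite{MG}. We know of no earlier result giving the order of the capacity loss for the nearly matched metrics that arise here.

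For compound channels, the likelihood of the worst channel is a capacity-achieving metric when the family is compact and convex \cite{CN} or, more generally, one-sided \cite{AZ}. These are sufficient conditions. They do not exclude that a well-chosen code attains $C(r)$ with the metric $\Wh$.

\subsection{Contributions and Paper Outline}
Section \ref{sec:worst} describes the channel that attains \eqref{eq:C}. The results that follow are these.
\begin{enumerate}
\item Section \ref{sec:rates} gives $\CM(r)$ in closed form up to $O(r^2)$. It also gives the coefficient $\kappa$ of $r^2$ in $C(r)-\ILM(r)$, and the coefficient of $r$ in $C(r)-\IGMI(r)$.
\item Section \ref{sec:converse} shows that, at any radius $0<r<I_0$ at which the worst channel has linearly independent rows, the metric $\Wh$ attains $C(r)$ with some code only if it does so with random constant-composition codes. If $\Wh$ has linearly independent rows and $\kappa>0$, then $C(r)-\CM(r)\ge cr^{9/2}$ for small $r$. This covers the ternary example of \cite{PMG}.
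\item Section \ref{sec:order} proves that $C(r)-\CM(r)=\Theta(r^2)$ when the pair $(Q,\Wh)$ is rich in the sense of Definition \ref{def:rich}, and verifies richness for the two classes named in the abstract.
\end{enumerate}
Section \ref{sec:conclusion} lists what remains open. The longer proofs are collected in the Appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small Mismatch: The Worst-Case Channel}\label{sec:worst}
For a positive channel $W$, define the information density and its conditionally centered version,
\begin{equation}
i_W(x,y)\triangleq\log\frac{W(y|x)}{QW(y)},\qquad j_W(x,y)\triangleq i_W(x,y)-\sum_{\bar y}W(\bar y|x)\,i_W(x,\bar y).
\end{equation}
Note that $j_W\equiv i_W\equiv\log W$. We abbreviate $i=i_{\Wh}$ and $j=j_{\Wh}$, and set $V\triangleq\EX[j^2]$. Since $j$ is not separable, $V>0$.

\begin{lemma}\label{lem:worst}
For $0<r<I_0$, the minimum \eqref{eq:C} is positive and is attained by a unique channel $W_r$. This channel is positive, lies on the boundary of $\Bc$, and satisfies
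\begin{equation}\label{eq:kkt}
\Wh(y|x)=W_r(y|x)\big(1+\eta\,j_{W_r}(x,y)\big)
\end{equation}
for some $\eta=\eta(r)>0$. For every $W\in\Bc$,
\begin{equation}\label{eq:support}
\EX_{Q\times W}[i_{W_r}]\ge C(r)+\frac1\eta\,\EX\bigg[\frac{W}{W_r}-1-\log\frac{W}{W_r}\bigg]\ge C(r).
\end{equation}
As $r\to0$, we have $\eta=\sqrt{2r/V}+O(r)$, $W_r=\Wh+O(\eta)$ and
\begin{equation}\label{eq:key}
d\equiv(1+\eta)\log W_r-\tfrac12\eta^2j^2+O(\eta^3).
\end{equation}
\end{lemma}
\begin{proof}
The set $\Bc$ is compact and convex and consists of positive channels. A channel with identical rows is at divergence at least $I_0$ from $\Wh$, so $C(r)>0$. The problem is convex and $\Wh$ is strictly feasible. Hence there is a multiplier $\lambda\ge0$ such that every minimizer also minimizes $I(Q,W)+\lambda D(\Wh\|W|Q)$ over all positive channels. The value $\lambda=0$ would give $C(r)=0$, so $\lambda=1/\eta>0$. The constraint is therefore active, and strict convexity of the divergence gives uniqueness. Stationarity says that $\eta\,i_{W_r}-\Wh/W_r$ depends on $x$ only. Averaging over $W_r(\cdot|x)$ identifies this function and gives \eqref{eq:kkt}.

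By \eqref{eq:kkt},
\[
\EX_{Q\times W}[i_{W_r}]-C(r)=\langle Q\times W-Q\times W_r,\,j_{W_r}\rangle=\eta^{-1}\EX[W/W_r-1].
\]
Also $\EX[\log(W/W_r)]=r-D(\Wh\|W|Q)\ge0$ on $\Bc$. This proves \eqref{eq:support}.

As $r\to0$, Pinsker's inequality gives $W_r\to\Wh$. Thus $j_{W_r}\to j\ne0$, and \eqref{eq:kkt} yields $\eta\to0$ and $W_r=\Wh+O(\eta)$. Next,
\[
r=\EX_{Q\times W_r}\big[(1+\eta j_{W_r})\log(1+\eta j_{W_r})\big]=\tfrac12V\eta^2+O(\eta^3).
\]
Finally, the logarithm of \eqref{eq:kkt} is $d=\log W_r+\eta j_{W_r}-\frac12\eta^2j^2+O(\eta^3)$, and $j_{W_r}\equiv\log W_r$.
\end{proof}

Equation \eqref{eq:key} underlies all the asymptotic results. The worst channel is at distance of order $\sqrt r$ from the estimate. To that order, however, the two log-likelihoods differ only by a scale factor and a separable function, and neither changes the decisions for a constant-composition code. The effective mismatch is the term $\frac12\eta^2j^2$, which is of order $r$.

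%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Achievable Rates and Capacity}\label{sec:rates}
Let $\jb(y)\triangleq\EX[j|Y=y]$ and
\begin{align}
A&\triangleq\tfrac12\EX[j^2-\jb^{\,2}]+\tfrac13\EX[j^3],\\
B&\triangleq\tfrac16\EX[j^3-\jb^{\,3}]+\tfrac14\EX[j^4]-\tfrac12\EX\big[\Var[j^2+j-\jb\,|\,X]\big].
\end{align}
Let $\Sc_1$ be the space of functions $t\,d(x,y)+b(y)$ and $\Sc_2$ the space of functions $t\,d(x,y)+a(x)+b(y)$, where $t\in\RR$. Define
\begin{equation}\label{eq:kappa}
\kappa_0\triangleq\frac1V\min_{g\in\Sc_1}\EX[(j-g)^2],\qquad
\kappa\triangleq\frac1{2V^2}\min_{g\in\Sc_2}\EX[(j^2-g)^2].
\end{equation}

\begin{theorem}\label{th:expansion}
As $r\to0$, each of $\ILM(r)$, $\CM(r)$ and $C(r)$ equals
\begin{equation}\label{eq:expansion}
I_0-\sqrt{2rV}+\frac{2A}{V}\,r+\bigg(B+\frac{2A^2}{V}\bigg)\bigg(\frac{2r}{V}\bigg)^{3/2}+O(r^2).
\end{equation}
Moreover,
\begin{align}
C(r)-\ILM(r)&=\kappa\,r^2+O(r^{5/2}),\label{eq:gapLM}\\
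C(r)-\IGMI(r)&=\kappa_0\,r+O(r^{3/2}).\label{eq:gapGMI}
\end{align}
\end{theorem}
\begin{proof}
Appendix \ref{app:expansion} proves \eqref{eq:expansion} for $C(r)$, together with \eqref{eq:gapLM} and \eqref{eq:gapGMI}. The rest follows from \eqref{eq:sandwich}.
\end{proof}

We make three remarks on this result.
\begin{enumerate}
\item \emph{Relation to \eqref{eq:PMG}.} The first two terms of \eqref{eq:expansion} are those of \eqref{eq:PMG} at $s=1$, $a=0$. The theorem adds two further terms, and shows that no choice of code of composition $Q$, or of decoder, improves any of the four.
\item \emph{The two ensembles.} Since $d$ is not separable, $\kappa_0=0$ holds exactly when $\EX[i|X]$ is constant, that is, when $Q$ achieves the capacity of $\Wh$. For any other $Q$, the GMI is suboptimal already at order $r$.
\item \emph{The coefficient $\kappa$.} It vanishes exactly when $j^2\in\Sc_2$. This requires the cross differences $g(x,y)+g(x',y')-g(x,y')-g(x',y)$ of $g=j^2$ to be proportional to those of $g=d$.
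\end{enumerate}

\subsection{Example: A Ternary Estimate}\label{sec:ternary}
The example of \cite[Sec. III-C]{PMG} is
\begin{equation}
Q=\begin{bmatrix}0.3&0.3&0.4\end{bmatrix},\qquad
\Wh=\begin{bmatrix}0.85&0.05&0.10\\0.15&0.825&0.025\\0.025&0.10&0.875\end{bmatrix}.
\end{equation}
Here $I_0\approx0.600$, $V\approx0.674$ and $2A/V\approx-0.28$. The ratio of the cross differences of $j^2$ and $d$ is about $-1.66$ on rows and columns $\{1,2\}$, and about $-2.30$ on rows and columns $\{1,3\}$. Hence $\kappa>0$, and \eqref{eq:kappa} gives $\kappa\approx0.41$. At $r=0.01$, the term $\kappa r^2$ is about $4\cdot10^{-5}$ nats, while $\sqrt{2rV}\approx0.116$. This is consistent with the close agreement observed in \cite{PMG}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Converse from Two Channels}\label{sec:converse}
The LM rate can be smaller than the mismatch capacity \cite{CN,Counter}, so \eqref{eq:gapLM} does not imply that the decoder costs anything. We now consider arbitrary codes. Let $\mu$ be the distribution of the transmitted codeword $\Xv$, and let
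\begin{equation}
F(\yv)\triangleq\max_{\xv\in\Cc_n}d^n(\xv,\yv).
\end{equation}
Both converses use reliability only through the next lemma. Its second part is the observation of Shamai and Verd\'u on the outputs of good codes \cite{SV}. Expectations of Lipschitz functions of such outputs were studied in \cite{PV}.

\begin{lemma}\label{lem:reliable}
Let a sequence of codebooks of rate $R$ and composition $Q$ be reliable over a positive channel $W$, with output $\Yv$, and let $P=QW$. Then
\begin{align}
\EX[F(\Yv)]&=\EX[d^n(\Xv,\Yv)]+o(n)=n\langle Q\times W,d\rangle+o(n),\label{eq:relF}\\
D(\mu W^n\|P^n)&\le n\big(I(Q,W)-R\big)+o(n).\label{eq:relD}
\end{align}
\end{lemma}
\begin{proof}
The difference $F(\Yv)-d^n(\Xv,\Yv)$ lies in $[0,Kn]$ and vanishes when decoding is correct, which gives \eqref{eq:relF}. The left side of \eqref{eq:relD} equals $\sum_\ell\EX[i_W(X_\ell,Y_\ell)]-I(\Xv;\Yv)$, and $I(\Xv;\Yv)\ge nR-o(n)$ by Fano's inequality.
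\end{proof}

If a code has rate close to the mutual information of two channels with the same output distribution, then $F$ has nearly the same mean under both. By \eqref{eq:relF}, the two expected metrics must then nearly agree. The following lemma quantifies this.

\begin{lemma}\label{lem:two}
Let the entries of $W$ be at least $w>0$, and let $\|vW\|\ge\sigma\|v\|$ for all $v\in\RR^{\Xc}$, with $\sigma>0$. There are $c,t_0>0$, depending only on $w$, $\sigma$ and $\Wh$, with the following property. Suppose that $QW'=QW$ and $0<\|W'-W\|\le t_0$. Then any sequence of codebooks of composition $Q$ that is reliable over both $W$ and $W'$ has rate
\begin{equation}\label{eq:two}
R\le\max\{I(Q,W),I(Q,W')\}-c\,\frac{\langle Q\times W'-Q\times W,\,d\rangle^2}{\|W'-W\|}.
\end{equation}
\end{lemma}

\begin{theorem}\label{th:strict}
(i) Let $0<r<I_0$, and suppose that the rows of $W_r$ are linearly independent. The following statements are equivalent:
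\[
\text{(a) }\CM(r)=C(r);\qquad\text{(b) }\ILM(r)=C(r);\qquad\text{(c) }\log W_r\equiv s\log\Wh\ \text{ for some }s\in\RR.
\]
(ii) If the rows of $\Wh$ are linearly independent and $\kappa>0$, then for all sufficiently small $r>0$,
\begin{equation}
c\,r^{9/2}\le C(r)-\CM(r)\le\kappa r^2+Kr^{5/2}.
\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{app:strict} proves Lemma \ref{lem:two} and applies it to $W_r$ and a nearby channel of $\Bc$.
\end{proof}

Two remarks apply.
\begin{enumerate}
\item \emph{Role of the ball.} Moving a distance $t$ from $W_r$ along the boundary of $\Bc$ raises the mutual information by $O(t^2)$. If (c) fails, the direction can be chosen to make the last term of \eqref{eq:two} linear in $t$, and this term dominates.
\item \emph{The ternary example.} The matrix in Section \ref{sec:ternary} is invertible and has $\kappa>0$. For small $r>0$, therefore, no code of composition $Q$ attains $C(r)$ with the metric $\Wh$. The numerical agreement seen in \cite{PMG} is not an identity.
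\end{enumerate}

\subsection{Example: Binary Inputs at Any Radius}
Let $\Xc=\{0,1\}$, and let the ratio $\Wh(y|1)/\Wh(y|0)$ take at least four values. Then $\CM(r)<C(r)$ for \emph{every} $0<r<I_0$.

To see this, let $z_y$ be the posterior probability of input $1$ under $Q\times W_r$. By \eqref{eq:kkt}, there are constants $\alpha_0,\alpha_1,\alpha_2$ such that
\[
\log\frac{\Wh(y|1)}{\Wh(y|0)}=\log\frac{z_y}{1-z_y}+g(z_y)+\alpha_2,\qquad g(z)\triangleq\log\frac{\alpha_1+\log z}{\alpha_0+\log(1-z)},
\]
where the numerator and denominator in $g$ are positive on an interval containing all $z_y$. In particular, the $z_y$ take at least four values, and the rows of $W_r$ are linearly independent. If (c) held, then $s\ne0$, and for some $t$ the function $g(z)-t\log\frac z{1-z}$ would take the same value at four points. By Rolle's theorem,
\[
z(1-z)g'(z)=\frac{1-z}{\alpha_1+\log z}+\frac{z}{\alpha_0+\log(1-z)}
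\]
would equal $t$ at three points. Each summand is a product of two positive convex functions that are strictly monotone in the same direction. The sum is thus strictly convex, a contradiction.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Exact Order of the Decoding Loss}\label{sec:order}
We now match the order of the upper bound $\kappa r^2$. Let $u_y(x)\triangleq Q(x)\Wh(y|x)/Q\Wh(y)$ be the posterior distributions. For a centered matrix $\Delta$ with columns $\Delta_y$, and a distribution $\rho$ on $\Xc$, define
\begin{equation}\label{eq:psi}
\psi_\Delta(\rho)\triangleq\sum_y\langle\rho,\Delta_y\rangle\log\langle\rho,u_y\rangle,\qquad
\omega(\rho)\triangleq\|\rho-\rho_0\|^2\big(1-\max_x\rho(x)\big),
\end{equation}
where $\rho_0$ is the uniform distribution. The point mass at $x$ is denoted by $\delta_x$.

\begin{definition}\label{def:rich}
The pair $(Q,\Wh)$ is rich if the following two conditions hold.
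\begin{enumerate}
\item[(R1)] The map $\Delta\mapsto(\psi_\Delta(\delta_x))_{x\in\Xc}$ takes the centered matrices onto $\RR^{\Xc}$.
\item[(R2)] Some centered $\Delta_0$ has $\psi_{\Delta_0}(\delta_x)=0$ for all $x$, $\psi_{\Delta_0}\le-\omega$, and $\sum_{x,y}\Delta_0(x,y)\log^2u_y(x)<0$.
\end{enumerate}
\end{definition}

Condition (R2) describes a perturbation of the joint distribution. To first order, it preserves the mutual information, makes the channel noisier at input $Q$ in the sense of \cite{KM,Nair}, and is favored by the last two terms of \eqref{eq:key}. Condition (R1) allows such a perturbation to be adjusted when the marginals change slightly. Both conditions hold once there are enough distinct outputs.

\begin{lemma}\label{lem:rich}
(i) If $|\Xc|=2$ and $\Wh$ has at least four distinct likelihood ratios, then $(Q,\Wh)$ is rich for every $Q$ of full support.

(ii) For every $\Xc$ and every nonempty open subset $\mathcal O$ of the simplex on $\Xc$, there is $\epsilon>0$ such that $(Q,\Wh)$ is rich whenever each point of $\mathcal O$ is within $\epsilon$ of some $u_y$.
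\end{lemma}
\begin{proof}
See Appendix \ref{app:rich}.
\end{proof}

\begin{theorem}\label{th:order}
If $(Q,\Wh)$ is rich, then $\kappa>0$ and, for all sufficiently small $r>0$,
\begin{equation}\label{eq:order}
c\,r^2\le C(r)-\CM(r)\le\kappa r^2+Kr^{5/2}.
\end{equation}
In fact, every sequence of codebooks of composition $Q$ that is reliable over the single channel $W_r$ has rate at most $C(r)-cr^2$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:sandwich} and \eqref{eq:gapLM}. The last assertion, and with it the lower bound, is proved in Appendix \ref{app:order}. Together they force $\kappa>0$.
\end{proof}

We comment on the statement and on the proof.
\begin{enumerate}
\item \emph{Informed encoder.} A loss of order $r^2$ remains in the worst case even if the codebook, of composition $Q$, is designed with knowledge of the true channel.
\item \emph{Method.} From the transmitted codeword we generate a second output that has exactly the same $n$-letter distribution as the true one. It is built one symbol at a time, as in Marton's coupling \cite{Marton}, through channels that are noisier than $W_r$ at the current conditional input distribution. If the rate is too high, its expected metric exceeds that of the true output, contradicting \eqref{eq:relF}. Comparing with a second channel of larger expected metric was also Balakirsky's plan \cite{Balakirsky}. The restriction to noisier channels is what makes the comparison valid here.
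\end{enumerate}

\subsection{Example: Random Estimates with Many Outputs}
Fix $\Xc$ and $Q$, and draw the rows of $\Wh$ independently and uniformly from the simplex on $\Yc$. We may write $\Wh(y|x)=E_{xy}/\sum_{\bar y}E_{x\bar y}$ with independent unit exponential variables $E_{xy}$. By the law of large numbers, as $|\Yc|\to\infty$ the $u_y$ become uniformly close to the normalized vectors $(Q(x)E_{xy})_{x\in\Xc}$. These are i.i.d., and their law has full support in the simplex. By Lemma \ref{lem:rich}(ii), the pair is rich, and \eqref{eq:order} holds, with probability tending to one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
For finite alphabets, a positive estimate and a fixed composition, the mismatched compound capacity of the ball \eqref{eq:ball} is given by \eqref{eq:expansion}. Decoding with the estimate costs $O(r^2)$, and for rich pairs this order is exact. We have not determined the constant: in \eqref{eq:order} it is only known to be positive and at most $\kappa$. For pairs that satisfy the hypotheses of Theorem \ref{th:strict}(ii) but are not rich, our bounds leave the exponent between $2$ and $9/2$. The error exponents and continuous alphabets also studied in \cite{PMG} are not treated here.

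\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{th:expansion}}\label{app:expansion}

\subsection{Expansion of $C(r)$}
Write $W_r=\Wh(1+f)$ and $\bar f=\EX[f|Y]$, so that $\EX[f|X]=0$ and $i_{W_r}=i+\log(1+f)-\log(1+\bar f)$. By \eqref{eq:kkt}, $1+f=(1+\eta j_{W_r})^{-1}$, and hence $f=-\eta j+O(\eta^2)$. It follows that $j_{W_r}$ equals $j-\eta(j-\jb)+O(\eta^2)$ plus a function of $x$. Substituting once more, and using $\EX[f|X]=0$ to identify the function of $x$, we get
\begin{equation}\label{eq:f}
f=-\eta j+\eta^2\chi+O(\eta^3),\qquad\chi\triangleq j^2+j-\jb-\EX[j^2+j-\jb\,|X].
\end{equation}
Taylor expansion of the logarithms gives
\begin{align}
r&=\EX\big[\tfrac12f^2-\tfrac13f^3+\tfrac14f^4\big]+O(\eta^5),\label{eq:rf}\\
C(r)&=I_0+\EX\big[fj+\tfrac12(f^2-\bar f^2)-\tfrac16(f^3-\bar f^3)\big]+O(\eta^4).
\end{align}
We split $\eta(C(r)-I_0)+r$ into three groups of terms. By \eqref{eq:f}, up to errors $O(\eta^5)$,
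\begin{align*}
\EX\big[\eta fj+\tfrac12f^2\big]&=\tfrac12\EX[(f+\eta j)^2]-\tfrac12V\eta^2=\tfrac12\eta^4\EX[\chi^2]-\tfrac12V\eta^2,\\
\EX\big[\tfrac\eta2(f^2-\bar f^2)-\tfrac13f^3\big]&=A\eta^3-\eta^4\EX[(j-\jb+j^2)\chi]=A\eta^3-\eta^4\EX[\chi^2],\\
\EX\big[-\tfrac\eta6(f^3-\bar f^3)+\tfrac14f^4\big]&=\eta^4\big(\tfrac16\EX[j^3-\jb^{\,3}]+\tfrac14\EX[j^4]\big).
\end{align*}
Adding them and dividing by $\eta$ yields
\begin{equation}\label{eq:Ceta}
C(r)=I_0-\Big(\frac{V\eta}2+\frac r\eta\Big)+A\eta^2+B\eta^3+O(\eta^4).
\end{equation}
Since $\EX[j\chi]=\EX[j^3]+\EX[j^2-\jb^{\,2}]$, equation \eqref{eq:rf} also gives $r=\frac12V\eta^2-2A\eta^3+O(\eta^4)$. With $\varepsilon=\sqrt{2r/V}$, this inverts to $\eta=\varepsilon+(2A/V)\varepsilon^2+O(\varepsilon^3)$. Therefore
\[
\frac{V\eta}2+\frac r\eta=V\varepsilon+\frac{V(\eta-\varepsilon)^2}{2\eta}=V\varepsilon+\frac{2A^2}V\varepsilon^3+O(\varepsilon^4),\qquad
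A\eta^2=A\varepsilon^2+\frac{4A^2}V\varepsilon^3+O(\varepsilon^4).
\]
Substitution in \eqref{eq:Ceta} gives \eqref{eq:expansion}.

\subsection{The Two Gaps}
We treat the GMI ($k=1$, with $a=0$ throughout) and the LM rate ($k=2$) together. Given $s,a,b$, put $g=sd+a+b-\log W_r$, an element of the coset $\Sc_k-\log W_r$. From \eqref{eq:isa},
\begin{equation}\label{eq:isag}
i_{s,a}=i_{W_r}+g-\log\EX_{Q\times W_r}[e^g|Y].
\end{equation}
Taking expectations, and minimizing the right side below over each $b(y)$ separately, shows that
\begin{equation}\label{eq:gapg}
C(r)-\EX_{Q\times W_r}[i_{s,a}]=\min_b\EX_{Q\times W_r}[e^g-1-g].
\end{equation}
Let $\zeta_1$ be the component of $j$ orthogonal to $\Sc_1$, and $\zeta_2$ the component of $-j^2/2$ orthogonal to $\Sc_2$, both in $L^2(Q\times\Wh)$. By \eqref{eq:kkt} for $k=1$, and by \eqref{eq:key} for $k=2$, the coset contains a function
\[
g^*=\eta^k\zeta_k+O(\eta^{k+1}).
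\]
Put $G=\frac12\eta^{2k}\EX[\zeta_k^2]$.

\emph{Upper bound on the rate.} Every $g$ in the coset has $\frac12\EX[g^2]\ge G-K\eta^{2k+1}$. If $\EX_{Q\times W_r}[e^g-1-g]\le G$, then all entries of $g$ are $O(\eta^k)$, and this expectation equals $\frac12(1+O(\eta))\EX[g^2]$. In either case it is at least $G-K\eta^{2k+1}$. By \eqref{eq:gapg}, the rate over $W_r$ is at most $C(r)-G+K\eta^{2k+1}$, and so is the worst-case rate.

\emph{Lower bound on the rate.} Take the parameters $s,a,b$ of $g^*$. We have $(s-1)d+a+b=O(\eta)$ and $d$ is not separable, so $s=1+O(\eta)$ is positive. By \eqref{eq:gapg}, $\EX_{Q\times W_r}[i_{s,a}]\ge C(r)-G-K\eta^{2k+1}$. By \eqref{eq:isag}, $i_{s,a}-i_{W_r}=O(\eta^k)$. Hence \eqref{eq:support} gives, for all $W\in\Bc$,
\[
\EX_{Q\times W}[i_{s,a}]-\EX_{Q\times W_r}[i_{s,a}]\ge\frac c\eta\|W-W_r\|^2-K\eta^k\|W-W_r\|\ge-K\eta^{2k+1}.
\]
The worst-case rate is thus $C(r)-G+O(\eta^{2k+1})$. Substituting $\eta^2=(2r/V)(1+O(\sqrt r))$ proves \eqref{eq:gapLM} and \eqref{eq:gapGMI}.

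%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{th:strict}}\label{app:strict}

\subsection{Proof of Lemma \ref{lem:two}}
We join $W$ and $W'$ to a common noisier channel and differentiate along the two paths. The derivative is expressed through the posterior of one input given the other outputs, as in the generalized area theorem \cite{MMRU}.

Let $t=\|W'-W\|$, $P=QW$ and $\alpha=8/(w\sigma)+4/\sigma^2$. Define $\bar W(y|x)=(1-\alpha t)W(y|x)+\alpha tP(y)$. Fix $W^\circ\in\{W,W'\}$, and let $U_s=W^\circ+s\dot U$ for $0\le s\le1$, where $\dot U=\bar W-W^\circ$. Then $QU_s=P$ and $Q\dot U=0$. For $t_0$ small enough, the entries of $U_s$ are at least $w/2$, $\|vU_s\|\ge\sigma\|v\|/2$ for all $v$, and $\alpha\|U_s-W\|\le1$.

Let $\pi$ be a distribution on $\Xc$ and $v=\pi-Q$. The entries of $v$ sum to zero, so
\[
\pi\dot U=v\dot U=-\alpha t\,vU_s+\xi,\qquad\xi=\alpha t\,v(U_s-W)+v(W-W^\circ),
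\]
and $\|\xi\|\le2t\|v\|\le4t\|vU_s\|/\sigma$. Since $\pi U_s-P=vU_s$, the mean value theorem gives $\log(\pi U_s(y)/P(y))=\lambda_y\,vU_s(y)$ with $1\le\lambda_y\le2/w$. Consequently,
\begin{equation}\label{eq:dissipation}
\sum_y\pi\dot U(y)\log\frac{\pi U_s(y)}{P(y)}\le-\Big(\alpha-\frac8{w\sigma}\Big)t\,\|vU_s\|^2\le-t\|v\|^2.
\end{equation}

Now send $\Xv\sim\mu$ over $U_s^n$. Let $\pi_\ell$ be the conditional distribution of $X_\ell$ given all outputs except the $\ell$-th, and let $S(s)=\sum_\ell\EX\|\pi_\ell-Q\|^2$. By the product rule, the derivative of $\mu U_s^n(\yv)$ in $s$ is the sum over $\ell$ of the probability of $(y_k)_{k\ne\ell}$ times $\pi_\ell\dot U(y_\ell)$. The entries of $\pi_\ell\dot U$ sum to zero, so the $\ell$-th term annihilates any function that does not depend on $y_\ell$. With \eqref{eq:dissipation}, this gives
\[
\frac{\DD}{\DD s}D(\mu U_s^n\|P^n)=\sum_\ell\EX\bigg[\sum_y\pi_\ell\dot U(y)\log\frac{\pi_\ell U_s(y)}{P(y)}\bigg]\le-tS(s).
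\]
Hence $t\int_0^1S(s)\,\DD s\le D(\mu U_0^n\|P^n)$.

Changing one coordinate of $\yv$ changes $F$ by at most $\max d-\min d$, and $\|\pi_\ell\dot U\|\le Kt\|\pi_\ell-Q\|$. The same differentiation therefore gives
\[
\Big|\frac{\DD}{\DD s}\EX_{\mu U_s^n}[F]\Big|\le Kt\sum_\ell\EX\|\pi_\ell-Q\|\le Kt\sqrt{nS(s)}.
\]
Integrating and applying the Cauchy--Schwarz inequality,
\[
\big|\EX_{\mu U_0^n}[F]-\EX_{\mu\bar W^n}[F]\big|\le K\sqrt{nt\,D(\mu U_0^n\|P^n)}.
\]
Apply this with $U_0=W$ and with $U_0=W'$, use Lemma \ref{lem:reliable}, divide by $n$ and let $n\to\infty$. The result is
\[
|\langle Q\times W'-Q\times W,d\rangle|\le K\sqrt{t\big(\max\{I(Q,W),I(Q,W')\}-R\big)},
\]
which is \eqref{eq:two}.

\subsection{Choice of the Second Channel}
Let $W=W_r$ have linearly independent rows, and put $P=QW$ and $\bar\eta=\min\{\eta,1\}$. Let $\tau$ be the Euclidean distance from $d$ to the space $\Sc(W)$ spanned by $i_W$ and the separable functions. We claim that
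\begin{equation}\label{eq:tau}
C(r)-\CM(r)\ge c\,\bar\eta\,\tau^4.
\end{equation}
In this subsection, constants may also depend on positive lower bounds for $C(r)$ and for the numbers $w,\sigma$ of Lemma \ref{lem:two}.

Assume $\tau>0$, and let $\Delta$ be the normalized component of $d$ orthogonal to $\Sc(W)$. Then $\Delta$ is centered, $\langle\Delta,i_W\rangle=0$ and $\langle\Delta,d\rangle=\tau$. The matrix $N(x,y)=Q(x)(W(y|x)-P(y))$ is also centered, and $\gamma\triangleq\langle N,i_W\rangle\ge C(r)$. For small $0<\theta\le t$, define $W'$ by
\[
Q\times W'=Q\times W+t\Delta+\theta N.
\]
Then $QW'=P$ and $\|W'-W\|\le Kt$. Along a centered perturbation $\Gamma$ of $Q\times W$, the mutual information has derivative $\langle\Gamma,i_W\rangle$. By \eqref{eq:kkt}, the divergence from $\Wh$ has derivative $-\eta\langle\Gamma,i_W\rangle$. Thus, for some constant $K_0$,
\begin{align*}
D(\Wh\|W'|Q)&\le r-\eta\gamma\theta+K_0t^2,\\
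I(Q,W')&\le C(r)+K(\theta+t^2),\\
\langle Q\times W'-Q\times W,d\rangle&\ge\tau t-K\theta.
\end{align*}
Choose $t=\epsilon\bar\eta\tau^2$ and $\theta=K_0t^2/(\bar\eta\gamma)=(K_0/\gamma)\epsilon\tau^2t$. Since $\tau\le\|d\|$, a small constant $\epsilon$ ensures that $\theta\le t$, $K\theta\le\tau t/2$ and $\|W'-W\|\le t_0$. The first inequality shows that $W'\in\Bc$. Lemma \ref{lem:two} then gives $\CM(r)\le C(r)+(K\epsilon-c)\tau^2t$, where $K$ and $c$ do not depend on $\epsilon$. Decreasing $\epsilon$ if necessary proves \eqref{eq:tau}.

\subsection{Completion of the Proof}
\emph{Part (i).} Statement (b) implies (a) by \eqref{eq:sandwich}. If (a) holds, then $\tau=0$ by \eqref{eq:tau}, so $d\equiv t\log W_r$ for some $t$. As $d$ is not separable, $t\ne0$, and (c) follows.

If (c) holds, then $i_{W_r}=i_{s,a}$ for some $a$, where \eqref{eq:isa} is read for real $s$. By \eqref{eq:support}, $\EX_{Q\times W}[i_{s,a}]\ge C(r)$ for all $W\in\Bc$. This is (b), provided that $s\ge0$. Taking $W=\Wh$ and applying Jensen's inequality to the denominator of \eqref{eq:isa},
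\[
0<C(r)\le\EX[i_{s,a}]\le s\sum_{x,y}Q(x)\big(\Wh(y|x)-Q\Wh(y)\big)\,i(x,y).
\]
Every term of the last sum is non-negative, so $s>0$.

\emph{Part (ii).} Since $W_r\to\Wh$, the constant in \eqref{eq:tau} can be taken uniform for small $r$. Since $i$ is not separable, the orthogonal projection onto $\Sc(W_r)$ converges to the one onto $\Sc_2$. The hypothesis $\kappa>0$ means that $j^2\notin\Sc_2$, so \eqref{eq:key} gives $\tau\ge c\eta^2$. Hence $C(r)-\CM(r)\ge c\eta^9\ge cr^{9/2}$. The upper bound follows from \eqref{eq:sandwich} and \eqref{eq:gapLM}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{th:order}}\label{app:order}
Throughout this appendix, $W=W_r$ and $P=QW$. Given distributions $p$ on $\Xc$ and $\nu$ on $\Yc$, call a channel $U$ \emph{admissible} for $(p,\nu)$ if
\begin{equation}\label{eq:admissible}
pU=\nu\qquad\text{and}\qquad D(\pi U\|\nu)\le D(\pi W\|pW)\quad\text{for all distributions }\pi\text{ on }\Xc.
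\end{equation}
The channel whose rows all equal $\nu$ is always admissible.

\subsection{A Second Output with the Same Distribution}
The telescoping step in the next proof is an adaptive version of an inequality of Nair and Wang for less noisy receivers \cite{NW}.

\begin{lemma}\label{lem:coupling}
Fix an admissible channel $U_{p,\nu}$ for each pair $(p,\nu)$. Let $\Xv\sim\mu$, and let $\Yv$ be its output over $W^n$. Independently of $\Yv$ given $\Xv$, generate $\tilde\Yv$ recursively as follows. Let $p_\ell$ be the conditional distribution of $X_\ell$ given $\tilde Y^{\ell-1}$. Let $\nu_\ell$ be the conditional distribution of $Y_\ell$ given $Y^{\ell-1}$, evaluated at $\tilde Y^{\ell-1}$. Given $\Xv$ and $\tilde Y^{\ell-1}$, draw $\tilde Y_\ell$ from $U_{p_\ell,\nu_\ell}(\cdot|X_\ell)$. Then $\tilde\Yv$ has the same distribution as $\Yv$, and
\begin{equation}\label{eq:budget}
\sum_\ell\EX[D(p_\ell W\|P)]\le D(\mu W^n\|P^n)=\sum_\ell\EX[D(\nu_\ell\|P)].
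\end{equation}
\end{lemma}
\begin{proof}
Given $\tilde Y^{\ell-1}$, the symbol $\tilde Y_\ell$ has distribution $p_\ell U_{p_\ell,\nu_\ell}=\nu_\ell$. Hence $\tilde\Yv$ and $\Yv$ have the same distribution, and the equality in \eqref{eq:budget} is the chain rule.

Let $\pi$ be the conditional distribution of $X_\ell$ given $(\tilde Y^{\ell-1},Y_{\ell+1}^n)$. Under this conditioning, $\tilde Y_\ell$ has distribution $\pi U_{p_\ell,\nu_\ell}$ and $Y_\ell$ has distribution $\pi W$. Averaging \eqref{eq:admissible} gives
\[
I(\tilde Y_\ell;Y_{\ell+1}^n|\tilde Y^{\ell-1})\le I(Y_\ell;Y_{\ell+1}^n|\tilde Y^{\ell-1}).
\]
Therefore
\[
H(Y_\ell^n|\tilde Y^{\ell-1})=H(Y_\ell|\tilde Y^{\ell-1})+H(Y_{\ell+1}^n|\tilde Y^{\ell-1},Y_\ell)\le H(Y_\ell|\tilde Y^{\ell-1})+H(Y_{\ell+1}^n|\tilde Y^{\ell}).
\]
Summing over $\ell$ gives $H(\Yv)\le\sum_\ell H(Y_\ell|\tilde Y^{\ell-1})$. Given $\tilde Y^{\ell-1}$, the symbol $Y_\ell$ has distribution $p_\ell W$. Subtracting both sides from $-\sum_\ell\EX[\log P(Y_\ell)]$ therefore gives the inequality in \eqref{eq:budget}.
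\end{proof}

\subsection{Admissible Channels with a Larger Metric}
By \eqref{eq:key}, we can write
\begin{equation}\label{eq:dtilde}
d\equiv(1+\eta)\tilde d,\qquad\tilde d=i_W+\eta^2h,\qquad h=-\tfrac12j^2+O(\eta).
\end{equation}
The point of the next lemma is that the penalty for moving the marginals is quadratic, so that \eqref{eq:budget} controls it.

\begin{lemma}\label{lem:local}
Let $(Q,\Wh)$ be rich and $r$ sufficiently small. For every pair $(p,\nu)$ there is an admissible channel $U$ with
\begin{equation}\label{eq:local}
\langle p\times U-p\times W,\,\tilde d\,\rangle\ge c\eta^4-K\beta^2,\qquad\beta\triangleq\|p-Q\|+\|\nu-P\|.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: preliminaries.} The rows of $\Wh$ are linearly independent. Otherwise some $z\ne0$ satisfies $\langle z,u_y\rangle=0$ for all $y$, and $z$ is not constant. For small $\epsilon>0$, normalizing $\rho_0+\epsilon z$ gives a positive $\rho\ne\rho_0$ for which $\langle\rho,u_y\rangle$ does not depend on $y$. Then $\psi_{\Delta_0}(\rho)=0$, contradicting (R2). By Pinsker's inequality, it follows that for small $r$ and all distributions $\pi,p$,
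\begin{equation}\label{eq:pinsker}
D(\pi W\|pW)\ge c\|\pi-p\|^2.
\end{equation}

Call a $C^2$ function $g$ on the simplex \emph{flat} if $g$ and its gradient vanish at $\rho_0$. For flat $g$,
\begin{equation}\label{eq:flat}
|g(\rho)|\le K\|g\|_{C^2}\|\rho-\rho_0\|^2,\qquad\text{and}\qquad|g|\le K\|g\|_{C^2}\,\omega\quad\text{if }g(\delta_x)=0\text{ for all }x.
\end{equation}
The first bound is Taylor's theorem. For the second, we also have $|g(\rho)|\le K\|g\|_{C^2}(1-\max_x\rho(x))$, and the larger of the two factors of $\omega$ is bounded away from zero.

\emph{Step 2: linearization.} Let $T$ be a positive joint distribution with columns $T_y$, output marginal $T_Y$ and posteriors $u_y^T=T_y/T_Y(y)$. Define
\[
J_T(\rho)\triangleq\sum_y\langle\rho,T_y\rangle\log\langle\rho,u^T_y\rangle,
\]
which is smooth in $(T,\rho)$, including on the boundary of the simplex. If $T=p\times U$ and $\pi(x)=\rho(x)p(x)/\langle\rho,p\rangle$, then
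\begin{equation}\label{eq:J}
J_T(\rho)=\langle\rho,p\rangle\big(D(\pi U\|pU)+\log\langle\rho,p\rangle\big).
\end{equation}
The map $\rho\mapsto\pi$ is a bijection of the simplex that sends $\rho_0$ to $p$, and it is bi-Lipschitz uniformly for $p$ near $Q$. In particular, $J_{T'}-J_T$ is flat whenever $T$ and $T'$ have the same input marginal.

Let $\Gamma$ be a matrix with zero row sums, and let $\Gamma_Y$ be its vector of column sums. The derivative of $J_T$ in the direction $\Gamma$ is the flat function
\begin{equation}\label{eq:Jprime}
J'_T[\Gamma](\rho)=\sum_y\Big(\langle\rho,\Gamma_y\rangle\log\langle\rho,u_y^T\rangle-\Gamma_Y(y)\langle\rho,u_y^T\rangle\Big).
\end{equation}
For $\widehat T=Q\times\Wh$ and centered $\Gamma$, it equals $\psi_\Gamma$. Consider the linear map
\[
\mathsf L_T\Gamma\triangleq\Big(\Gamma_Y,\ \big(J'_T[\Gamma](\delta_x)\big)_{x\in\Xc}\Big)
\]
from matrices with zero row sums to pairs formed by a zero-sum vector on $\Yc$ and a vector on $\Xc$. By (R1), $\mathsf L_{\widehat T}$ is onto. Hence $\mathsf L_T$ has a right inverse $\mathsf R_T$, continuous in $T$, on a compact neighborhood $\mathcal N$ of $\widehat T$.

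Put $\Delta_T=\Delta_0-\mathsf R_T\mathsf L_T\Delta_0$. Then $\mathsf L_T\Delta_T=0$, and $\Delta_T\to\Delta_0$ as $T\to\widehat T$. The function $J'_T[\Delta_T]-\psi_{\Delta_0}$ is flat, vanishes at the vertices, and tends to zero in $C^2$. Moreover, $j(x,y)-\log u_y(x)$ depends on $x$ only, while $\sum_y\Delta_0(x,y)=0$ and $\sum_y\Delta_0(x,y)\log u_y(x)=\psi_{\Delta_0}(\delta_x)=0$. Thus
\[
\langle\Delta_0,j^2\rangle=\sum_{x,y}\Delta_0(x,y)\log^2u_y(x)<0.
\]
By \eqref{eq:dtilde} and \eqref{eq:flat}, we can shrink $\mathcal N$ and find $\gamma>0$ such that, for all $T\in\mathcal N$ and small $r$,
\begin{equation}\label{eq:DeltaT}
J'_T[\Delta_T]\le-\omega/2,\qquad\langle\Delta_T,h\rangle\ge\gamma.
\end{equation}

\emph{Step 3: the channel.} Let $\beta_0>0$ be a small constant, and suppose that $\beta\le\beta_0$ and $0<t\le\beta_0$. For small $\beta_0$ and $r$, we have $T=p\times W\in\mathcal N$. Let $E=\mathsf R_T(\nu-pW,0)$. Then $\|E\|\le K\beta$, and \eqref{eq:flat} gives $|J'_T[E]|\le K_1\beta\omega$ for some $K_1\ge1$. Set
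\[
\theta=t+2K_1\beta,\qquad\Gamma=E+\theta\Delta_T.
\]
Then $\|\Gamma\|\le K\theta$ and $\mathsf L_T\Gamma=(\nu-pW,0)$, and $J'_T[\Gamma]\le0$ by \eqref{eq:DeltaT}. For small $\beta_0$, the matrix $T+\Gamma$ is positive, so it equals $p\times U'$ for a channel $U'$ with $pU'=\nu$.

The remainder $J_{T+\Gamma}-J_T-J'_T[\Gamma]$ is flat and has $C^2$ norm at most $K\theta^2$. By \eqref{eq:flat}, \eqref{eq:J} and \eqref{eq:pinsker}, there is a constant $K_2$ such that, for all $\pi$,
\[
D(\pi U'\|\nu)\le D(\pi W\|pW)+K\theta^2\|\pi-p\|^2\le(1+K_2\theta^2)D(\pi W\|pW).
\]
Define $U(y|x)=(1-K_2\theta^2)U'(y|x)+K_2\theta^2\nu(y)$, which is a channel for small $\beta_0$. Then $pU=\nu$, and convexity gives $D(\pi U\|\nu)\le(1-K_2\theta^2)D(\pi U'\|\nu)\le D(\pi W\|pW)$. So $U$ is admissible, and $\|p\times U-T-\Gamma\|\le K\theta^2$.

\emph{Step 4: the metric.} Sum the equalities $J'_T[\Gamma](\delta_x)=0$ over $x$. By \eqref{eq:Jprime}, this gives $\sum_{x,y}\Gamma(x,y)\log u_y^T(x)=0$. Since $i_W(x,y)=\log u^T_y(x)-\log p(x)+\log(pW(y)/P(y))$, we obtain
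\[
\langle\Gamma,i_W\rangle=\sum_y\big(\nu(y)-pW(y)\big)\log\frac{pW(y)}{P(y)}\ge-K\beta^2.
\]
By \eqref{eq:DeltaT}, $\langle\Gamma,h\rangle\ge\gamma t-K\beta$. Altogether, for some constant $K_3$,
\[
\langle p\times U-T,\tilde d\,\rangle\ge\gamma\eta^2t-K_3\big(t^2+\eta^2\beta+\beta^2\big).
\]
Take $t=\gamma\eta^2/(2K_3)$, which is at most $\beta_0$ for small $r$. The terms in $t$ then sum to $\gamma^2\eta^4/(4K_3)$, while $K_3\eta^2\beta\le\gamma^2\eta^4/(8K_3)+K\beta^2$. This proves \eqref{eq:local} for $\beta\le\beta_0$.

For $\beta>\beta_0$, take all rows of $U$ equal to $\nu$. The left side of \eqref{eq:local} is bounded, so the inequality holds after increasing $K$.
\end{proof}

\subsection{Completion of the Proof}
Consider a sequence of codebooks of rate $R$ and composition $Q$ that is reliable over $W$. Apply Lemma \ref{lem:coupling} with the channels of Lemma \ref{lem:local}, and put $\beta_\ell=\|p_\ell-Q\|+\|\nu_\ell-P\|$. By Pinsker's inequality, \eqref{eq:pinsker}, \eqref{eq:budget} and \eqref{eq:relD},
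\begin{equation}\label{eq:beta}
\sum_\ell\EX[\beta_\ell^2]\le K\,D(\mu W^n\|P^n)\le Kn\big(C(r)-R\big)+o(n).
\end{equation}
Since $\Xv$ is a codeword, $d^n(\Xv,\tilde\Yv)\le F(\tilde\Yv)$. Since $\tilde\Yv$ and $\Yv$ have the same distribution, \eqref{eq:relF} gives
\begin{equation}\label{eq:nogain}
\EX[d^n(\Xv,\tilde\Yv)]-\EX[d^n(\Xv,\Yv)]\le o(n).
\end{equation}
For the same reason, separable terms of $d$ cancel on the left side. Given $\tilde Y^{\ell-1}$, the pairs $(X_\ell,\tilde Y_\ell)$ and $(X_\ell,Y_\ell)$ have distributions $p_\ell\times U_{p_\ell,\nu_\ell}$ and $p_\ell\times W$. By \eqref{eq:dtilde} and \eqref{eq:local}, the left side of \eqref{eq:nogain} therefore equals
\[
(1+\eta)\sum_\ell\EX\big[\langle p_\ell\times U_{p_\ell,\nu_\ell}-p_\ell\times W,\,\tilde d\,\rangle\big]\ge(1+\eta)\Big(nc\eta^4-K\sum_\ell\EX[\beta_\ell^2]\Big).
\]
Combine this with \eqref{eq:beta} and \eqref{eq:nogain}, divide by $n$ and let $n\to\infty$. We obtain $C(r)-R\ge c\eta^4\ge cr^2$, as claimed.

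%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma \ref{lem:rich}}\label{app:rich}
Conditions (R1) and (R2) involve only the family $(u_y)$, and they make sense for any finite family of positive distributions on $\Xc$. If they hold for a subfamily, they hold for the whole family, because the remaining columns of $\Delta$ can be set to zero.

\subsection{Four Posteriors on a Segment}
Fix $x\ne x'$, and consider four distinct positive distributions that agree outside $\{x,x'\}$. Write them as $u(z_1),\dots,u(z_4)$ with $0<z_1<\dots<z_4<1$, where $u(z)$ gives mass $\alpha z$ to $x$ and $\alpha(1-z)$ to $x'$. For $k=1,2,3$, let $\lambda_k$ be the probability measure on $[z_k,z_{k+1}]$ with density proportional to $1/(z(1-z))$. Their means satisfy $m_1<m_2<m_3$.

For any linear combination $\lambda$ of the $\lambda_k$, there are weights $w_1,\dots,w_4$ with zero sum such that
\begin{equation}\label{eq:weights}
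\sum_kw_k\,g(z_k)=\int z(1-z)\,g'(z)\,\DD\lambda(z)
\end{equation}
for all smooth $g$. Let $\Delta$ be the centered matrix with columns $w_k(\delta_x-\delta_{x'})$. The function $L(z)=\langle\rho,u(z)\rangle$ is affine with slope $\alpha(\rho(x)-\rho(x'))$, so \eqref{eq:weights} gives
\begin{equation}\label{eq:psiline}
\psi_\Delta(\rho)=\alpha\big(\rho(x)-\rho(x')\big)^2\int\frac{z(1-z)}{L(z)}\,\DD\lambda(z).
\end{equation}
In particular, $\psi_\Delta(\delta_x)=\int(1-z)\,\DD\lambda$ and $\psi_\Delta(\delta_{x'})=\int z\,\DD\lambda$, and $\psi_\Delta$ vanishes at the other vertices. The choices $\lambda=\lambda_1$ and $\lambda=\lambda_2$ give the linearly independent pairs $(1-m_1,m_1)$ and $(1-m_2,m_2)$. Hence the image of the map in (R1) contains every vector supported on $\{x,x'\}$.

Now take $\lambda=\vartheta\lambda_1-\lambda_2+(1-\vartheta)\lambda_3$, where $\vartheta\in(0,1)$ solves $\vartheta m_1+(1-\vartheta)m_3=m_2$. This measure annihilates affine functions, so $\psi_\Delta$ vanishes at every vertex. Moreover, $\int g\,\DD\lambda\ge0$ for convex $g$, with strict inequality if $g$ is strictly convex. Indeed, after subtracting from $g$ its chord through $z_2$ and $z_3$, the integrand has the sign of $\lambda$ on each of the three intervals.

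The second derivative of $z(1-z)/L(z)$ is $-2L(0)L(1)/L(z)^3$, and $L\le1$. Hence $z(1-z)/L(z)+L(0)L(1)z^2$ is concave, and the integral in \eqref{eq:psiline} is at most $-L(0)L(1)\int z^2\,\DD\lambda$. The distribution $u(0)$ vanishes only at $x$, and $u(1)$ only at $x'$. With a constant $c$ depending on the four points, it follows that
\[
L(0)L(1)\ge c\,(1-\rho(x))(1-\rho(x'))\ge\tfrac c2\big(1-\max_{\bar x}\rho(\bar x)\big).
\]
Since $\int z^2\,\DD\lambda>0$, we conclude that
\begin{equation}\label{eq:pair}
\psi_\Delta(\rho)\le-c\big(\rho(x)-\rho(x')\big)^2\big(1-\max_{\bar x}\rho(\bar x)\big).
\end{equation}
Finally, apply \eqref{eq:weights} to $g(z)=\log^2(\alpha z)-\log^2(\alpha(1-z))$. The sum in (R2), evaluated for $\Delta$, equals
\begin{equation}\label{eq:sign}
2\int\big((1-z)\log z+z\log(1-z)\big)\,\DD\lambda(z)<0,
\end{equation}
because the integrand has second derivative $-z^{-2}-z^{-1}-(1-z)^{-2}-(1-z)^{-1}<0$.

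\subsection{Combining the Pairs}
Suppose that a family contains such a quadruple for every pair $\{x,x'\}$. Then (R1) holds. Add the matrices constructed for the different pairs, and note that $\sum_{\{x,x'\}}(\rho(x)-\rho(x'))^2=|\Xc|\,\|\rho-\rho_0\|^2$. By \eqref{eq:pair} and \eqref{eq:sign}, a positive multiple $\Delta_0$ of the sum satisfies (R2). For binary inputs, any four distinct posteriors form such a quadruple. This proves part (i).

For part (ii), choose a quadruple of positive distributions in $\mathcal O$ for every pair, with all points distinct. It suffices to show that (R1) and (R2) persist when these finitely many points are moved slightly.

The map in (R1) depends continuously on the points, so it remains onto and its kernel contains a matrix $\Delta_0'$ close to $\Delta_0$. The strict inequality in (R2) persists for $\Delta_0'$. For any family and any centered $\Delta$,
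\[
\psi_\Delta(\rho)=\sum_y\langle\rho-\rho_0,\Delta_y\rangle\log\big(|\Xc|\langle\rho,u_y\rangle\big).
\]
Both factors in each term vanish at $\rho_0$, so $\psi_\Delta$ is flat. Let $\psi'$ be the function \eqref{eq:psi} of $\Delta_0'$ for the moved points. Then $\psi'-\psi_{\Delta_0}$ is flat, vanishes at the vertices and is small in $C^2$. By \eqref{eq:flat}, $\psi'\le-\omega/2$, and so $2\Delta_0'$ satisfies (R2).

\end{document}
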